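# Exact Limits of Distribution-dependent McDiarmid-type Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

The inequalities of Li & Liu (2023) for functions of independent variables replace a worst-case variance proxy by its expectation. Three suprema remain: one in the sub-exponential scale and two in the interaction functional. We determine which of them can be relaxed to sub-Weibull norms while keeping a Bernstein-type tail, up to constants. Either the supremum in the scale or the supremum over the substituted coordinate can be relaxed arbitrarily. Both can be relaxed together exactly when two tail indices sum to at most one. The supremum over the configuration in the interaction functional can never be relaxed in this way.

We also find the exact rate of the heavy-tailed inequality. Suppose that the Efron–Stein variance and the interaction are bounded, and that the centered conditional versions have bounded unconditional moments $\mathbb E\exp((f_k^+)^\beta)$. Then the worst-case tail, divided by the number of variables, is $\exp(-(1+o(1))(\frac2\beta t\ln t)^{\beta/(\beta+1)})$. All lower bounds come from explicit functions of independent bits.

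## 1. Introduction

McDiarmid's inequality controls a function $f$ of independent variables through the largest effect of each coordinate. Maurer & Pontil (2021) allowed these effects to be sub-Gaussian or sub-exponential, but kept the worst configuration of the other coordinates. Following Maurer (2019), who treated bounded effects, Li & Liu (2023) averaged the variance proxy over the configuration. Their sub-exponential bound has the form

$$\mathbb P(f-\mathbb Ef>t)\le\exp\Big(\frac{-ct^2}{V+(M+I)t}\Big).\tag{1}$$

Here $V$ is an expectation, but the scale $M$ is a supremum over configurations. The interaction functional $I$ contains a supremum over configurations and another over the value substituted into one coordinate. In particular, $I$ is infinite for the product of two Gaussian variables. They also stated a heavy-tailed bound with rate $t^{\beta/(\beta+2)}$ when the effects have an exponential moment of order $\beta$.

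This paper determines how far these results can be taken.

- We classify the sub-Weibull relaxations of the three suprema under which (1) and its sub-Gaussian counterpart remain true up to constants (Theorems 3.1 and 3.2).
- If $M$ is kept, fourth moments suffice inside the interaction. For effects bounded above, second moments suffice, which removes a supremum from Maurer's original inequality (Theorem 3.3).
- We find the optimal heavy-tailed rate, including its logarithm and leading constant (Theorem 3.4).
- For every relaxation of $I$, we find the worst-case moment growth of $f$ minus its Hájek projection (Theorem 5.1).

Several earlier results are close. Götze & Sambale (2020) and Bobkov et al. (2019) proved exponential bounds for the Hájek remainder under bounded second differences. For U-statistics of order two, Giné et al. (2000) gave general moment bounds, and Jabin & Wang (2018) obtained exponential moments when the kernel has a sub-exponential envelope in one variable. The exponent $\beta/(\beta+2)$ comes from martingale theory, where it is optimal (Lesigne & Volný, 2001; Fan et al., 2012). Later unbounded versions of McDiarmid's inequality (Li & Liu, 2024; Mollenhauer & Fiedler, 2025; Birrell, 2026; Eshima et al., 2026) constrain first differences rather than the interaction. To our knowledge, none of these works gives the results above.

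Section 2 fixes notation, and Section 3 treats the three classes of distributions. Section 4 gives applications, Section 5 the moment theorem, and Section 6 concludes. Proofs of the theorems are in the Appendix.

## 2. Preliminaries

Let $X=(X_1,\dots,X_n)$ have law $\mu=\mu_1\otimes\dots\otimes\mu_n$, and let $Y,Z$ be independent copies of $X$. Let $f$ be integrable, and let $\mathbb E_k$ integrate out coordinate $k$. Put

$$f_k=(1-\mathbb E_k)f,\qquad f_{kl}=(1-\mathbb E_k)(1-\mathbb E_l)f\quad(k\ne l),\qquad f_{kk}=0.$$

We write $f_k(x;y)$ for the value at $x$ with $x_k$ replaced by $y$, and similarly $f_{kl}(x;y,z)$. For a norm $\|\cdot\|_*$, let $\|f_k\|_*(x)=\|f_k(x;Y_k)\|_*$. The $L_r$ norm is $\|\cdot\|_r$.

**Definition 2.1.** For $a\ge0$, the sub-Weibull norm of index $a$ is

$$\|W\|_{(a)}=\sup_{j\in\mathbb N}\big(\mathbb E|W|^j/(j!)^a\big)^{1/j}.$$

It decreases in $a$, and $a=0$ gives the essential supremum. We write $\psi_2$ for $a=\frac12$ and $\psi_1$ for $a=1$. These are the norms of Li & Liu (2023) up to absolute factors.

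**Definition 2.2.** The variance proxy, scale and interaction are

$$V_*=\mathbb E\sum_k\|f_k\|_*^2(X),\qquad M_m=\max_k\big\|\,\|f_k\|_{\psi_1}(X)\big\|_{(m)},\qquad I_{a,b,g}=\|J_{a,b}(X)\|_{(g)},$$

where

$$J_{a,b}(x)^2=\sum_l\|U_l(x;Z_l)\|_{(b)}^2,\qquad U_l(x;z)^2=\sum_k\|f_{kl}(x;Y_k,z)\|_{(a)}^2 .$$

We define $K_r$ like $I_{a,b,0}$, with both $\|\cdot\|_{(a)}$ and $\|\cdot\|_{(b)}$ replaced by $\|\cdot\|_r$.

Li & Liu use $M_0$ and

$$I_*(f)=2\Big(\sup_x\sum_l\sup_z\sum_{k\ne l}\|f_k-S^l_zf_k\|_*^2(x)\Big)^{1/2},$$

where $S_z^l$ substitutes $z$ for $x_l$. The triangle inequality gives $I_{a,0,0}\le I_{(a)}(f)\le4I_{a,0,0}$, the second bound when suprema are read as essential suprema. Their setting is therefore $m=b=g=0$, and raising one of these indices relaxes one supremum.

**Definition 2.3.** Let $\hat f_k(y)=\mathbb Ef_k(X;y)$. The Hájek remainder is $\mathcal Rf=f-\mathbb Ef-\sum_k\hat f_k(X_k)$.

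Constants $c,C>0$ may depend on the indices $a,b,g,m$, but never on $n$, $\mu$, $f$ or $t$.

## 3. Main Results

### 3.1. Sub-Gaussian Distributions

**Theorem 3.1.** *Fix $a,b,g\ge0$. There are $c,C$ such that*

$$\mathbb P(f-\mathbb Ef>t)\le C\exp\Big(\frac{-ct^2}{V_{\psi_2}+I_{a,b,g}\,t}\Big)$$

*for all $n,\mu,f$ and $t>0$ if and only if $g=0$ and $a+b\le1$.*

**Remarks.**

(1) Theorem 3.2 of Li & Liu is the case $(a,b)=(\frac12,0)$. Their supremum over $z$ can be replaced by a sub-Gaussian norm, and by no weaker sub-Weibull norm.

(2) If that supremum is kept, sub-exponential interaction already suffices.

### 3.2. Sub-Exponential Distributions

**Theorem 3.2.** *Fix $a,b,g,m\ge0$. There are $c,C$ such that*

$$\mathbb P(f-\mathbb Ef>t)\le C\exp\Big(\frac{-ct^2}{V_{\psi_1}+(M_m+I_{a,b,g})t}\Big)$$

*for all $n,\mu,f$ and $t>0$ if and only if $g=0$ and at least one of $m=0$ and $a+b\le1$ holds. When $g=0$ and $a+b\le1$, one may replace $V_{\psi_1}$ and $M_m$ by the smaller quantities $\sum_k\|\hat f_k\|_{\psi_1}^2$ and $\max_k\|\hat f_k\|_{\psi_1}$.*

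The case $m=0$ follows from a stronger statement.

**Theorem 3.3.** *There is an absolute $c>0$ such that*

$$\mathbb P(f-\mathbb Ef>t)\le2\exp\Big(\frac{-ct^2}{V_r+(B+K_r)t}\Big),\qquad t>0,$$

*in each of the following cases:*

*(i) $r=4$ and $B=M_0$;*

*(ii) $r=2$ and $f_k\le B$ almost surely for all $k$.*

**Remarks.**

(1) Theorem 3.4 of Li & Liu has $a=1$. There, one may relax the supremum in $M$ or the supremum over $z$, but not both.

(2) Case (ii) is Maurer's (2019) inequality, up to constants, with his interaction functional replaced by the smaller quantity

$$K_2=\operatorname*{ess\,sup}_x\Big(\sum_{k,l}\mathbb Ef_{kl}(x;Y_k,Z_l)^2\Big)^{1/2}.$$

(3) Theorems 3.1–3.3 do not retain the numerical constants of the earlier inequalities.

### 3.3. Heavy-tailed Distributions

Fix $\beta,v,\eta>0$ and $c_0>1$. Let $\mathcal F_n$ be the class of functions of $n$ independent variables, with arbitrary laws, such that

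$$V_2\le v,\qquad I_2(f)\le\eta,\qquad \mathbb E\exp\big((f_k(X)^+)^\beta\big)\le c_0\ \text{ for all }k.\tag{2}$$

The last expectation is over all of $X$, as in Appendix A.3 of Li & Liu. For $t\ge1$ define

$$\Lambda(t)=\Big(\frac2\beta\,t\ln t\Big)^{\beta/(\beta+1)}.$$

**Theorem 3.4.** *Let $\varepsilon\in(0,1)$.*

*(i) There is $C=C(\varepsilon,\beta,v,\eta,c_0)$ such that, for all $n$, all $f\in\mathcal F_n$ and all $t\ge1$,*

$$\mathbb P(f-\mathbb Ef>t)\le Cn\,e^{-(1-\varepsilon)\Lambda(t)}.$$

*(ii) For every sufficiently large $t$ there are $n\le\Lambda(t)$ and a symmetric function $f\in\mathcal F_n$ of i.i.d. bits such that*

$$\mathbb P(f-\mathbb Ef>t)\ge e^{-(1+\varepsilon)\Lambda(t)}.$$

*Consequently $\ln\sup_n\sup_{f\in\mathcal F_n}n^{-1}\mathbb P(f-\mathbb Ef>t)\sim-\Lambda(t)$ as $t\to\infty$.*

**Remarks.**

(1) Li & Liu ask which moment condition gives decay $\exp(-ct^\alpha)$, and state that $\beta=2\alpha/(1-\alpha)$ suffices. A bound $Cn\exp(-ct^\alpha)$ holds over the classes $\mathcal F_n$ if and only if $\beta\ge\alpha/(1-\alpha)$.

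(2) The rate does not improve when $v$ and $\eta$ are small. For $\beta=2$ the effects in the example are sub-Gaussian, yet the rate is only $(t\ln t)^{2/3}$.

(3) Their appendix works with the exponent $\alpha/(1-\alpha)$, but relies on a truncation step that is not valid. It bounds $\mathbb P(f-\mathbb Ef>t,\ \max_kf_k\le u)$ by $\exp(-t^2/(2V_2+(4u/3+I_2)t))$. Take $f=\max(x_1,x_2)$ for two Bernoulli$(q)$ bits, $t=\frac12$ and $u=q$. Both $f_k$ vanish at $(1,1)$, so the probability is at least $q^2$ for small $q$. The claimed bound is at most $e^{-c/\sqrt q}$. Our proof does not use this step.

## 4. Applications

### 4.1. Weighted U-statistics

Let $f=\sum_{k<l}w_{kl}h(X_k,X_l)$, where the $X_k$ are i.i.d. and $h$ is symmetric and centered in each argument. Suppose that $z\mapsto\|h(Y_1,z)\|_{(a)}$ has $(b)$-norm at most one. Then $\mathcal Rf=f$ and $J_{a,b}^2\le2\sum_{k<l}w_{kl}^2$. Theorem 5.1 below gives

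$$\|f\|_p\le Cp^{\max(1,a+b)}\Big(\sum_{k<l}w_{kl}^2\Big)^{1/2},\qquad p\ge2.$$

The choice $a=b=\frac12$ covers Gaussian chaos, where $I_{\psi_2}(f)=\infty$. The choice $(a,b)=(1,0)$ gives an exponential tail with no term depending on the row sums of the weights.

### 4.2. Runs

Let $f=\sum_{k\in\mathbb Z/n}X_kX_{k+1}$, where $n\ge4$ and the $X_k$ are Bernoulli$(n^{-1/2})$. Then $f_k\le2$, $V_2\le4$ and $K_2\le\sqrt2$, whereas $I_2(f)\asymp n^{1/4}$. For $t\ge1$, Theorem 3.3 gives $2e^{-ct}$, while Maurer's interaction bound gives only $e^{-ct/n^{1/4}}$. So the averaging can gain a power of $n$ in the exponent.

## 5. Refined Results

The following theorem explains the threshold $a+b\le1$ and gives the exact price of crossing it.

**Theorem 5.1.** *Fix $a,b,g\ge0$. For every $p\ge2$,*

$$c\,p^{\max(1,a+b)+g}\le\sup\big\{\|\mathcal Rf\|_p:\ I_{a,b,g}\le1\big\}\le C\,p^{\max(1,a+b)+g},$$

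*where the supremum is over all $n$, $\mu$ and $f$.*

Applying a Khintchine-type inequality to each of the two variables in turn costs at least $\sqrt p$ each time, which gives $p^{3/2}$ at $(a,b,g)=(1,0,0)$. The smaller exponent comes from the symmetry $f_{kl}=f_{lk}$, which lets the two variables share the tail indices equally.

## 6. Conclusion

Within the sub-Weibull scale, we have identified every relaxation of the suprema under which the sub-Gaussian and sub-exponential inequalities of Li & Liu survive up to constants. Under (2), we have determined the logarithmic asymptotics of their heavy-tailed inequality. The best numerical constants in Theorems 3.1–3.3 remain open.

## A. Proof of Main Results

**Reduction to finite spaces.** Choose increasing finite product $\sigma$-fields $\mathcal G_j$ such that $\mathbb E[f\mid\mathcal G_j]\to f$ almost surely. These conditional expectations commute with every $\mathbb E_k$. By the inequalities of Jensen and Minkowski, they increase none of $V_*$, $M_m$, $I_{a,b,g}$, $K_r$, $\|\hat f_k\|_*$ and $\operatorname{ess\,sup}f_k$. By Fatou's lemma, it suffices to prove upper bounds on finite spaces without null atoms.

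**The entropy method.** We use three standard facts (Maurer, 2012; Boucheron et al., 2013). Let $d\nu=e^\phi d\mu/\mathbb Ee^\phi$ and $S=\mathrm{KL}(\nu\|\mu)$. Let $\rho_k=e^\phi/\mathbb E_ke^\phi$ be the conditional density of coordinate $k$.

- **(E1)** $S\le\mathbb E_\nu\sum_k\mathbb E_k[\rho_k\ln\rho_k]\le\mathbb E_\nu\sum_k\ln\mathbb E_k\rho_k^2$.
- **(E2)** $\mathbb E_\nu W\le S+\ln\mathbb Ee^W$ for every $W$.
- **(E3)** If $S\le A\lambda^2$ for $\phi=\lambda f$ and all $0<\lambda\le\lambda_0$, then $\ln\mathbb Ee^{\lambda(f-\mathbb Ef)}\le A\lambda^2$ on this range.

### A.1. Proof of Theorems 3.1 and 3.2

**Necessity.** If $\mathbb P(A)\le e^{-p}$, then $j!\ge(j/e)^j$ gives

$$\|\mathbf 1_A\|_{(a)}\le\sup_je^{-p/j}(e/j)^a\le Cp^{-a}.\tag{3}$$

*Example 1.* Let $f=x_1x_2$ for two Bernoulli$(q)$ bits with $q=e^{-p}$. Then $f_1=(x_1-q)x_2$ and $f_{12}=(x_1-q)(x_2-q)$. By (3),

$$V_{\psi_1}\le V_{\psi_2}\le Ce^{-p},\qquad M_m\le Cp^{-1-m},\qquad I_{a,b,g}\le Cp^{-a-b}.$$

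On the other hand, $\mathbb P(f-\mathbb Ef>\frac12)=e^{-2p}$. The inequality of Theorem 3.1 would bound this by $C\exp(-cp^{a+b})$, and that of Theorem 3.2 by $C\exp(-cp^{\min(1+m,a+b)})$. As $p\to\infty$, the first fails if $a+b>1$. The second fails if also $m>0$.

*Example 2.* Let the $x_i$ be fair signs, $G=n^{-1/2}\sum_ix_i$ and $f=\varphi(G)$, where

$$\varphi(0)=0,\qquad\varphi'(s)=\min\big((s-2\sqrt p)^+,\sqrt p\big).$$

Take $p$ large, and then $n$ large depending on $p$. The event $A=\{G\ge\sqrt{2p}\}$ has probability at most $e^{-p}$. Since $\varphi$ vanishes below $2\sqrt p$ and $\varphi'$ is 1-Lipschitz,

$$|f_k(x;y)|\le\sqrt{p/n}\,\mathbf 1_A(x),\qquad|f_{kl}(x;y,z)|\le n^{-1}\mathbf 1_A(x).$$

Hence $V_{\psi_1}\le V_{\psi_2}\le pe^{-p}$, $M_m\le\sqrt{p/n}\le p^{-g}$ and $I_{a,b,g}\le Cp^{-g}$.

Also $0\le f\le G^2\mathbf 1_A/2$, so $\mathbb Ef$ and $\mathbb E[fG]$ are $O(e^{-p/2})$. By the central limit theorem, the event $\{3\sqrt p\le G\le4\sqrt p\}$ has probability at least $e^{-5p}$. On this event $f\ge p/2$.

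At $t=p/4$, either inequality would therefore give $e^{-5p}\le C\exp(-cp^{1+g})$. This forces $g=0$.

**Sufficiency.** Let $g=0$ and $a+b\le1$. Theorem 5.1, proved independently in Appendix B, gives

$$\mathbb P(|\mathcal Rf|>t/2)\le Ce^{-ct/I_{a,b,0}}.$$

By Jensen's inequality,

$$\sum_k\|\hat f_k\|_*^2\le V_*,\qquad\|\hat f_k\|_{\psi_1}\le\mathbb E\|f_k\|_{\psi_1}(X)\le M_m.$$

Apply the sub-Gaussian Hoeffding inequality or the sub-exponential Bernstein inequality (Vershynin, 2018, Theorems 2.6.2 and 2.8.1) to the independent sum $\sum_k\hat f_k(X_k)$, and add the two tails.

If $g=m=0$, use Theorem 3.3(i), together with $V_4\le CV_{\psi_1}$ and $K_4\le CI_{a,b,0}$. ∎

### A.2. Proof of Theorem 3.3

We compare the tilted measure with $\mu$ along the resampling semigroup, in the spirit of Reinert & Ross (2019) and Bresler & Nagaraj (2019).

Write $K=K_r$. Take $\phi=\lambda f$ with $0<\lambda\le1/(16(B+K))$, and let $u_l=\rho_l-1$. Since $\mathbb E_le^{\lambda f_l}\ge1$,

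$$\rho_l\le e^{\lambda f_l},\qquad\|u_l\|_2\le\|e^{\lambda f_l}-1\|_2\le\lambda\|f_le^{\lambda f_l^+}\|_2,$$

with norms taken in coordinate $l$. In case (i) we have $\mathbb E_le^{4\lambda|f_l|}\le2$, and in case (ii) we have $e^{\lambda f_l}\le2$. Thus

$$\|u_l\|_2\le2\lambda\|f_l\|_r,\qquad\|u_l\|_{r^*}\le1,\tag{4}$$

where $r^*=2$ in case (i) and $r^*=\infty$ in case (ii).

Put $\Sigma=(\sum_k\|f_k\|_r^2)^{1/2}$, $\Sigma_l=(1-\mathbb E_l)\Sigma$ and $w_l(x)=\|\Sigma_l(x;Z_l)\|_r$. The quantity

$$\Big(\|f_l\|_r^2+\sum_{k\ne l}\|\mathbb E_lf_k\|_r^2\Big)^{1/2}$$

does not depend on $x_l$. By the triangle inequality, it differs from $\Sigma$ by at most $(\sum_k\|f_{kl}(x;Y_k,x_l)\|_r^2)^{1/2}$. Centering costs a factor of two, so

$$\sum_lw_l(x)^2\le4K^2\quad\text{for every }x.\tag{5}$$

Let $\xi\sim\nu$. Obtain $\xi^s$ by independently resampling each coordinate $l$ from $\mu_l$ with probability $1-e^{-s}$. Set $A(s)=\mathbb E\Sigma^2(\xi^s)$ and $A^*=\sup_sA(s)<\infty$. Then $A(\infty)=V_r$ and

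$$-A'(s)=\sum_l\mathbb E\big[((1-\mathbb E_l)\Sigma^2)(\xi^s)\big].$$

Given all coordinates of $\xi$ and $\xi^s$ other than the $l$-th, $\xi^s_l$ has density $1+e^{-s}u_l(\xi;\cdot)$. Since $u_l$ is centered,

$$-A'(s)=e^{-s}\sum_l\mathbb E\Big[2(\mathbb E_l\Sigma)(\xi^s)\,\langle\Sigma_l,u_l\rangle+\langle\Sigma_l^2,u_l\rangle\Big].$$

The inner products are in $L_2(\mu_l)$, with $\Sigma_l$ based at $\xi^s$ and $u_l$ based at $\xi$.

We use four estimates, in which $w_l=w_l(\xi^s)$:

- $0\le\mathbb E_l\Sigma\le\Sigma+|\Sigma_l|$.
- $|\langle\Sigma_l,u_l\rangle|\le w_l\min(1,2\lambda\|f_l\|_r(\xi))$, by (4).
- $|\langle\Sigma_l^2,u_l\rangle|\le w_l^2$, by (4) and Hölder's inequality.
- Under the conditioning above, $|\Sigma_l(\xi^s)|$ has mean at most $w_l(1+\|u_l\|_2)\le2w_l$.

With (5) and the Cauchy–Schwarz inequality, they give

$$-A'(s)\le e^{-s}\big(8\lambda K\,\mathbb E[\Sigma(\xi^s)\Sigma(\xi)]+20K^2\big)\le e^{-s}\big(\tfrac12A^*+20K^2\big).$$

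Integrating from $s$ to $\infty$ yields $A^*\le2V_r+40K^2$. By (E1) and (4),

$$S\le\mathbb E_\nu\sum_l\|u_l\|_2^2\le4\lambda^2A(0)\le\lambda^2(8V_r+160K^2).$$

Now (E3) and Chernoff's bound give the tail $\exp(-ct^2/(V_r+K^2+(B+K)t))$. For $t\ge K$, the term $K^2$ is absorbed by $Kt$. For $t<K$, the stated bound is at least one if $c\le\ln2$. ∎

### A.3. Proof of Theorem 3.4

**Upper bound.** Let $\Sigma^2=\sum_k\|f_k\|_2^2$. The self-bounding estimate of Maurer (2019), restated as Lemmas A.6 and A.7 of Li & Liu (2023), says that $I_2(f)\le\eta$ implies

$$\ln\mathbb Ee^{\theta\Sigma^2}\le\frac{\theta V_2}{1-\eta^2\theta/2},\qquad0<\theta<2/\eta^2.$$

In particular,

$$\ln\mathbb Ee^{\Sigma^2/\eta^2}\le2v/\eta^2.\tag{6}$$

This is our only use of $I_2$. Both (6) and the moment condition survive the reduction to finite spaces. For the latter, we enlarge $c_0$ by a constant depending on $\beta$, using that $\exp(\max(x,x_\beta)^\beta)$ is convex when $x_\beta$ is large. We may assume $\mathbb Ef=0$.

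Let $\kappa=1-\varepsilon$ and $\Phi_0=\kappa\Lambda$. For large arguments, $\Phi_0$ is increasing and concave, and $e^{\Phi_0}$ is convex. Define $t_0$ by $\Phi_0(t_0)=L+\ln n$, where $L$ is a large constant. Put

$$\Phi(t)=\Phi_0(\max(t,t_0)),\qquad\Psi=e^\Phi.$$

Then $\Psi$ is convex and $\Psi\ge ne^L$. Define

$$D(s,t)=\Psi(t)\big(\Phi(t)-\Phi(s)\big)-\Psi(t)+\Psi(s).$$

We claim that for any $\delta>0$, if $L\ge L(\delta,\varepsilon,\beta)$, then

$$D(s,t)\le\delta\,\Psi(s)(t-s)^2+\exp\big(((t-s)^+)^\beta\big)\qquad\text{for all }s,t\in\mathbb R.\tag{7}$$

With $d=\Phi(t)-\Phi(s)$ we have $D=\Psi(s)\int_0^dxe^x\,dx\le\Psi(s)d^2e^{d^+}$. For $t>t_0$ let $u=\Lambda(t)^{1/\beta}$, which is $o(t)$. There are three cases.

1. Suppose $t\le s$ or $t\le t_0$. Then $d\le0$ and $|d|\le\Phi_0'(t_0)|t-s|$. Since $\Phi_0'(t_0)\to0$ as $L\to\infty$, (7) holds.

2. Suppose $t>t_0$ and $0<t-s\le u$. Then $0\le d\le\lambda(t-s)$, where $\lambda=\Phi_0'(t-u)\sim\frac{\kappa\beta}{\beta+1}\Lambda(t)/t$. Thus
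$$\lambda=t^{-1/(\beta+1)+o(1)},\qquad\lambda u\sim\frac{2\kappa}{\beta+1}\ln t.$$
Hence $\lambda^2e^{\lambda u}=t^{-2\varepsilon/(\beta+1)+o(1)}\le\delta$, and (7) holds.

3. Suppose $t>t_0$ and $t-s>u$. Then $D\le\Psi(t)\Phi(t)\le e^{\Lambda(t)}=e^{u^\beta}$, and (7) holds.

Now take $\phi=\Phi(f)$ and $\mathcal Z=\mathbb E\Psi(f)\ge ne^L$. For any $y>0$ not depending on $x_k$, the conditional entropy of a positive function $F$ is at most $\mathbb E_k[F\ln(F/y)-F+y]$. Apply this with $F=\Psi(f)$ and $y=\Psi(\mathbb E_kf)$. By (E1), (7) and $\Psi(\mathbb E_kf)\le\mathbb E_k\Psi(f)$,

$$\mathcal ZS\le\sum_k\mathbb ED(\mathbb E_kf,f)\le\delta\,\mathbb E[\Psi(f)\Sigma^2]+nc_0.$$

By (E2) and (6), it follows that

$$S\le\delta(\eta^2S+2v)+c_0e^{-L}.$$

Choose $\delta$ small and then $L$ large, independently of $n$, so that $S\le\frac18$. Pinsker's inequality bounds the total variation distance between $\nu$ and $\mu$ by $\frac14$. For large $L$, the Efron–Stein and Chebyshev inequalities give $\mu(f\le t_0)\ge\frac34$. Therefore

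$$\tfrac12\le\nu(f\le t_0)\le ne^L/\mathcal Z.$$

Finally, $\Psi(t)\ge e^{\kappa\Lambda(t)}$ for all $t\ge1$. Markov's inequality gives $\mathbb P(f>t)\le2ne^Le^{-\kappa\Lambda(t)}$, which proves (i).

**Lower bound.** The idea is that each rare bit equal to one raises the effect of the next, as fast as the moment condition permits.

Fix a small $\delta>0$. On $[0,1]$ let

$$\gamma(x)=\min\big(x^{1/\beta},(x-\delta)^+/\delta\big).$$

This function is nondecreasing and has a finite Lipschitz constant $\ell$. It vanishes on $[0,\delta]$, and $\int_0^1\gamma\ge\frac\beta{\beta+1}-2\delta$. For large $t$ set

$$H=(1+\varepsilon)\Lambda(t),\quad u=((1-\delta)H)^{1/\beta},\quad q=\Big(\frac\eta{2\ell u}\Big)^2,\quad L=\ln\frac1q,\quad n=\Big\lfloor\frac HL\Big\rfloor.$$

Then $L\sim\frac2{\beta+1}\ln t$, $nL\sim H$ and $n\le\Lambda(t)$. For i.i.d. Bernoulli$(q)$ bits define

$$f(x)=u\sum_{j=1}^{x_1+\dots+x_n}\gamma(j/n).$$

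With $j_k=1+\sum_{i\ne k}x_i$ we have $f_k=(x_k-q)\,u\,\gamma(j_k/n)$. We check the three conditions in (2).

*Interaction.* Changing another bit changes $u\gamma(j_k/n)$ by at most $u\ell/n$. Hence $I_2(f)\le2\ell u\sqrt q=\eta$.

*Moment condition.* We have $\mathbb P(j_k=j)\le2^ne^{-(j-1)L}$, and $f_k=0$ unless $j_k>\delta n$. For large $t$,

$$|f_k|^\beta\le u^\beta j_k/n\le(1-\delta/2)Lj_k.$$

Therefore

$$\mathbb Ee^{|f_k|^\beta}\le1+n2^ne^{L-\delta^2nL/2}=1+o(1).$$

*Variance.* Similarly $\mathbb P(j_k>\delta n)\le e^{-(\delta-o(1))H}$. Since $n$ and $u$ are polynomially bounded in $H$, both $V_2$ and $\mathbb Ef$ tend to zero.

Thus $f\in\mathcal F_n$ for large $t$. All bits equal one with probability $e^{-nL}\ge e^{-H}$, and then

$$f\ge un\int_0^1\gamma\ \sim\ (1-\delta)^{1/\beta}(1+\varepsilon)^{1+1/\beta}\,\frac{\beta+1}\beta\Big(\int_0^1\gamma\Big)\,t.$$

For small $\delta$ the coefficient of $t$ exceeds one. This proves (ii). ∎

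## B. Proof of Refined Results

We reduce $\mathcal Rf$ to a decoupled U-statistic and then count moments. The reduction is an inequality of the type introduced by Pisier (1986). Let $\mathbb D=\{2,4,8,\dots\}$ and $\tilde f=\sum_kf_k(X;Y_k)$.

**Lemma B.1.** *On finite spaces, for $p\ge2$ and an absolute constant $C$,*

$$\|f-\mathbb Ef\|_p\le C\sum_{q\in\mathbb D}e^{-q/p}\|\tilde f\|_q.$$

*Proof.* Assume that $f$ is not constant, and fix $q\in\mathbb D$. For given $x$, the variables $\Delta_k=f_k(x;Y_k)-f_k(x;Z_k)$ are independent and symmetric. Put

$$N(x)=\Big\|\sum_k\Delta_k\Big\|_q,\qquad Q=e^{128},\qquad T=T_q=9Qe^8\|N(X)\|_q\le C\|\tilde f\|_q.$$

We first show that

$$\mathbb P(f>s)\le e^{-q}\quad\Longrightarrow\quad\mathbb P(f>s+T)\le e^{-2q}.\tag{8}$$

Suppose that (8) fails, and take $\phi=2q\min((f-s)^+/T,1)$. Then $\nu(f>s)\ge\frac12$, so $S\ge q/2-\ln2\ge q/8$. On the other hand, (E1), Jensen's inequality and symmetry give $S\le\mathbb E_\nu W$, where

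$$W(x)=\sum_k\ln\mathbb E\cosh\big(4q\min(|\Delta_k|/T,1)\big).$$

First consider $x$ with $9QN(x)\le T$. Latała (1997, Theorem 2) states that, for independent symmetric variables and $q\ge2$,

$$\inf\Big\{\tau>0:\sum_k\ln\mathbb E|1+\Delta_k/\tau|^q\le q\Big\}\le\frac{2e^2}{e-1}\Big\|\sum_k\Delta_k\Big\|_q.$$

The constant is less than 9, so $\tau=T/Q$ is admissible. For $w\ge0$,

$$\cosh^{16}\big(4q\min(w/Q,1)\big)\le\cosh\big(\tfrac q2\ln(1+w)\big)\le\tfrac12\big(|1+w|^q+|1-w|^q\big).$$

The first inequality uses the convexity of $\ln\cosh$ and $\min(w/Q,1)\le\ln(1+w)/128$. For the second, let $y=(1+w)^{q/2}$. By convexity $|1-w|^{q/2}\ge2-y$. So the right side is at least $1+(y-1)^2$ if $y\le2$, and at least $y^2/2$ otherwise. In each case it is at least $(y+1/y)/2$.

Taking $w=|\Delta_k|/\tau$ and applying Jensen's inequality gives $W(x)\le q/16$.

For the remaining $x$, use $\cosh(4qy)-1\le y^2e^{4q}$ on $[0,1]$ to get

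$$W\le e^{4q}N^2/T^2\le e^{4q}(9QN/T)^q.$$

Since $d\nu/d\mu\le e^{2q}$, these points contribute at most $e^{6q}e^{-8q}<q/16$ to $\mathbb E_\nu W$. Hence $S<q/8$, a contradiction. This proves (8).

By the Efron–Stein and Chebyshev inequalities, $s_2=\mathbb Ef+e\|\tilde f\|_2$ satisfies $\mathbb P(f>s_2)\le e^{-2}$. Put $s_{2q}=s_q+T_q$. Then (8) gives $\mathbb P(f>s_q)\le e^{-q}$ for all $q\in\mathbb D$. Moreover,

$$(f-\mathbb Ef)^+\le e\|\tilde f\|_2+\sum_{q\in\mathbb D}T_q\mathbf 1\{f>s_q\}.$$

Take $L_p$ norms, and repeat the argument for $-f$. ∎

Let $\theta=\max(1,a+b)$ and $H(x,y,z)=\sum_{k,l}f_{kl}(x;y_k,z_l)$.

**Lemma B.2.** *For every $x$ and all $r\le q$ in $\mathbb D$,*

$$\big\|\,\|H(x,Y,Z)\|_{L_r(Z)}\big\|_{L_q(Y)}\le8(qr)^{\theta/2}J_{a,b}(x).$$

*Proof.* Increasing $a$ decreases $J_{a,b}$, so we may assume $a+b=\theta$. We suppress $x$ and write $u_{kl}(z)=\|f_{kl}(Y_k,z)\|_{(a)}$.

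Call a sequence $\mathbf k\in[n]^q$ *even* if each index $k$ has even multiplicity $d_k$, and put $A(\mathbf k)=\prod_kd_k!$. For nonnegative vectors $v_1,\dots,v_q\in\mathbb R^n$ we claim

$$\sum_{\mathbf k\text{ even}}A(\mathbf k)^{\theta/2}\prod_iv_i(k_i)\le(2q^\theta)^{q/2}\prod_i|v_i|,\tag{9}$$

where $|\cdot|$ is the Euclidean norm. Indeed, $A\le q^q$, and $\sqrt{d!}\le2^{d/2}(d-1)!!$ for even $d$. For a standard Gaussian vector $\Gamma$, Hölder's inequality gives

$$\sum_{\mathbf k\text{ even}}\prod_k(d_k-1)!!\prod_iv_i(k_i)=\mathbb E\prod_i\langle\Gamma,v_i\rangle\le q^{q/2}\prod_i|v_i|.$$

These three bounds imply (9). We also use the following consequence of Hölder's inequality:

$$\mathbb E\prod_{i=1}^d|W_i|\le(d!)^a\prod_{i=1}^d\|W_i\|_{(a)}.\tag{10}$$

Each $f_{kl}$ is centered in both arguments. We may therefore insert independent random signs for the indices $l$ and then for the indices $k$, at a total cost of a factor 4.

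Split $[q]$ into $q/r$ blocks of length $r$. Give each block its own copy of $Z$ and of the signs for $l$, and write $Z^{(i)}$ for the copy belonging to position $i$. The $q$-th power of the symmetrized mixed norm is then at most

$$\sum_{\mathbf k,\mathbf l}P(\mathbf k,\mathbf l),\qquad P(\mathbf k,\mathbf l)=\mathbb E\prod_{i=1}^q\big|f_{k_il_i}(Y_{k_i},Z^{(i)}_{l_i})\big|.$$

Here $\mathbf k$ is even, and $\mathbf l$ is even within every block. Let $B(\mathbf l)$ be the product over the blocks of their multiplicity factorials.

Put $\kappa=(a-b)/2$, so that $a-\kappa=b+\kappa=\theta/2$. By the Cauchy–Schwarz inequality,

$$\sum P\le\Big(\sum P\,(B/A)^\kappa\Big)^{1/2}\Big(\sum P\,(A/B)^\kappa\Big)^{1/2}.\tag{11}$$

For the first sum, condition on the copies of $Z$ and apply (10) to each $Y_k$. This gives

$$P\le A^a\,\mathbb E\prod_iu_{k_il_i}(Z^{(i)}_{l_i}).$$

Summing over $\mathbf k$ by (9), and then using (10) with index $b$, we obtain

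$$\sum_{\mathbf k}PA^{-\kappa}\le(2q^\theta)^{q/2}\,\mathbb E\prod_iU_{l_i}(Z^{(i)}_{l_i})\le(2q^\theta)^{q/2}B^b\prod_i\|U_{l_i}\|_{(b)}.$$

Multiply by $B^\kappa$ and apply (9) in each block. The first sum in (11) is at most $(4(qr)^\theta)^{q/2}J_{a,b}^q$.

For the second sum, the identity $f_{kl}(y,z)=f_{lk}(z,y)$ gives

$$P\le B^a\,\mathbb E\prod_iu_{l_ik_i}(Y_{k_i}).$$

Summing over $\mathbf l$ block by block yields

$$\sum_{\mathbf l}PB^{-\kappa}\le(2r^\theta)^{q/2}A^b\prod_i\|U_{k_i}\|_{(b)}.$$

Multiplying by $A^\kappa$ and applying (9) gives the same bound as for the first sum. Taking $q$-th roots proves the lemma. ∎

### B.1. Proof of Theorem 5.1

**Upper bound.** Suppose $I_{a,b,g}\le1$, so that $\|J_{a,b}(X)\|_r\le r^g$ for $r\in\mathbb D$. For fixed $y$, the function

$$x\mapsto\widetilde{\mathcal Rf}(x,y)=\sum_k\big(f_k(x;y_k)-\hat f_k(y_k)\big)$$

has mean zero. Applying the tilde operation to it gives $H(x,y,z)$. Hence Lemma B.1, used conditionally on $Y$, yields

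$$\|\widetilde{\mathcal Rf}\|_q\le C\sum_{r\in\mathbb D}e^{-r/q}\,\big\|\,\|H\|_{L_r(X,Z)}\big\|_{L_q(Y)},\qquad q\in\mathbb D.$$

For $r\le q$, Minkowski's integral inequality moves the $L_r(X)$ norm outside, and Lemma B.2 bounds the mixed norm by $8(qr)^{\theta/2}r^g$. For $r>q$, the mixed norm is at most $\|H\|_r\le8r^{\theta+g}$.

Summing gives $\|\widetilde{\mathcal Rf}\|_q\le Cq^{\theta+g}$. A second application of Lemma B.1 gives

$$\|\mathcal Rf\|_p\le C\sum_{q\in\mathbb D}e^{-q/p}q^{\theta+g}\le Cp^{\theta+g}.$$

**Lower bound.** First take $f=x_1x_2x_3$ for three Bernoulli$(q)$ bits with $q=e^{-p}$. Then $f_{12}=(x_1-q)(x_2-q)x_3$, so (3) gives

$$J_{a,b}(x)\le Cp^{-a-b}(x_1+x_2+x_3),\qquad I_{a,b,g}\le Cp^{-a-b-g}.$$

With probability $e^{-3p}$ all three bits equal one, and then $\mathcal Rf=1-q^3-3q^2(1-q)\ge\frac12$. Thus $\|\mathcal Rf\|_p\ge e^{-3}/2$. After rescaling, this gives the lower bound $cp^{a+b+g}$.

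Next take Example 2 of Appendix A.1. There $\mathcal Rf=f-\mathbb Ef-\mathbb E[fG]\,G$, which for large $p$ exceeds $p/4$ on an event of probability at least $e^{-5p}$. Since $I_{a,b,g}\le Cp^{-g}$, this gives the lower bound $cp^{1+g}$ for large $p$. For bounded $p$, the first example gives the same bound after decreasing $c$. The larger of the two bounds is $cp^{\max(1,a+b)+g}$. ∎
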